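\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\id}{\mathit{id}}

\begin{document}
\mainmatter

\title{On Subalgebras over a Finite Universe for Which Path Consistency Implies Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Path Consistency Implies Minimality}
\institute{}
\maketitle

\begin{abstract}
Path consistency was introduced by Montanari as an approximation of the minimal network. Call a class of relations \emph{exact} if all path consistent networks over it are minimal. Many sufficient conditions for exactness are known, among them distributivity and several kinds of convexity. This paper gives a necessary and sufficient condition for subalgebras of binary relations on a finite universe that contain all singleton relations. We first prove that every exact subalgebra has a finite Helly number or, equivalently, a near-unanimity polymorphism. We then show that a subalgebra with Helly number $k$ is exact if and only if its path consistent networks with at most $k$ variables are minimal. It follows that exactness of such subalgebras is decidable. Lastly, we construct exact subalgebras with arbitrarily large Helly number.

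\medskip\noindent
\textbf{Keywords:} Path Consistency; Minimal Network; Helly Property; Near-Unanimity Polymorphism; Distributive Subalgebra
\end{abstract}

\section{Introduction}

A binary constraint network is \emph{minimal} if each pair of values allowed by one of its constraints occurs in a solution. Computing the minimal network equivalent to a given one is a basic task, both in classical constraint satisfaction and in qualitative spatial and temporal reasoning, and it is NP-hard in general. Montanari \cite{Montanari} called it the central problem and proposed the path consistency algorithm (PCA) as an approximation. We say that a class of relations is \emph{exact} if the approximation loses nothing, i.e.\ if every path consistent network over the class is minimal.

Many exact classes have been found. In qualitative reasoning, they include the convex relations of the Interval Algebra \cite{Ligozat} and of RCC8 \cite{Chandra}. Long and Li \cite{LongLi}, building on \cite{LiEtAl}, explained these examples by \emph{distributivity} and proved that distributivity is equivalent to a Helly property. On a finite universe, the first exact classes are due to Montanari himself, and a well-known later one is the class of connected row convex (CRC) constraints \cite{BeekDechter,Deville}. Long and Li observed that CRC constraints are neither distributive nor Helly in their sense. This raises the question of what accounts for exactness on a finite universe, and whether some Helly property is unavoidable.

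The closest earlier result is due to Barto, Kozik, Tan and Valeriote \cite{BKTV}. A majority polymorphism has long been known to ensure exactness \cite{Bergman,JCC}, and they showed that a near-unanimity polymorphism of arity four is enough. They also proved a converse for finite idempotent algebras, in which the variables are allowed to range over \emph{pairs} of values. Passing to pairs changes the constraint language, and for the language as given the converse is false (Proposition~\ref{prop:large}). To our knowledge, no characterisation of exactness for a given language, and no algorithm for testing it, was known.

In this paper, we provide both for subalgebras on a finite universe. As in \cite{LongLi}, a subalgebra contains all basic relations, which here are the singletons $\{(a,b)\}$. Its \emph{Helly number} is the least $k\geq2$ such that, in every network over it, a set of conditions of the form $x=a$ can be met by a solution as soon as any $k$ or fewer of them can.

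\begin{theorem}\label{thm:main}
Let $\Sa$ be a subalgebra on a universe with $d\geq2$ elements. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Sa$ is exact.
\item $\Sa$ has a finite Helly number $k$, and every path consistent network over $\Sa$ with at most $k$ variables is minimal.
\item Every path consistent network over $\Sa$ with at most $d^{3^d}$ variables is minimal.
\end{enumerate}
In particular, it is decidable whether a given subalgebra on a finite universe is exact.
\end{theorem}

Minimality only speaks about two variables at a time. The theorem shows that, if the PCA always achieves it, then a fixed level of local consistency ensures \emph{global} consistency (Corollary~\ref{cor:nu}). Thus a Helly property lies behind every exact subalgebra on a finite universe. We do not prove the corresponding statement for qualitative calculi on infinite universes.

The main new step is Theorem~\ref{thm:nogap}, which shows that minimality of small networks excludes a configuration that we call a gap. The passage from the absence of gaps to a finite Helly number (Theorems~\ref{thm:ac} and~\ref{thm:helly}) adapts arguments of Barto and Kozik \cite{BK}, Barto \cite{Barto}, and Barto and Bul\'in \cite{BartoBulin}. Their hypotheses concern polymorphisms while ours concerns relations, so we include full proofs.

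Section~2 fixes the terminology. Section~3 introduces gaps and relates them to minimality and to the Helly number. Section~4 proves Theorem~\ref{thm:main} and gives two examples. Section~5 compares our condition with distributivity and lists open questions, and Section~6 concludes. One proof is deferred to the Appendix.

\section{Subalgebras over a Finite Universe}

In this section, we recall the notions used later and record a simple test for path consistency. Throughout, $D$ is a set with $d\geq2$ elements.

\subsection{Subalgebras and Networks}

Relations are binary relations on $D$. We write $aRb$ for $(a,b)\in R$ and compose from left to right. For $X\subseteq D$, we write $R(X)=\{b: aRb\text{ for some }a\in X\}$ and $\id_X=\{(a,a):a\in X\}$, and we abbreviate $R(\{a\})$ to $R(a)$.

\begin{definition}
A \emph{subalgebra} on $D$ is a set $\Sa$ of relations that contains $\id_D$, $D\times D$ and all singletons $\{(a,b)\}$, and is closed under intersection, composition and converse. A set $X\subseteq D$ is an \emph{$\Sa$-set} if $\id_X\in\Sa$.
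\end{definition}

The $\Sa$-sets include $D$ and its one-element subsets. They are closed under intersection and under images by relations in $\Sa$.

A \emph{network} $\N$ over $\Sa$ consists of finitely many variables and a relation $R_{xy}\in\Sa$ for all variables $x,y$, where $R_{yx}=R_{xy}^{-1}$ and $R_{xx}=\id_{D_x}$ for a set $D_x$. Constraints that we do not specify are trivial. A \emph{solution} is a map $s$ into $D$ with $s(x)R_{xy}s(y)$ for all $x,y$. The network is \emph{path consistent} if
\[
\varnothing\neq R_{xy}\subseteq R_{xz}\circ R_{zy}\qquad\text{for all }x,y,z.
\]
In this case, $R_{xy}$ has domain $D_x$ and range $D_y$. The network is \emph{minimal} if, whenever $aR_{xy}b$, some solution has $x=a$ and $y=b$. The subalgebra $\Sa$ is \emph{exact} if every path consistent network over $\Sa$ is minimal.

The PCA repeatedly replaces $R_{xy}$ by $R_{xy}\cap(R_{xz}\circ R_{zy})$. The result, called the \emph{closure} of $\N$, is a network over $\Sa$ with the same solutions. It is path consistent unless a relation has become empty. The closure contains every path consistent refinement of $\N$, even one whose relations are not in $\Sa$.

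\begin{lemma}\label{lem:four}
Let $\N$ be a network over $\Sa$ on variables $x,y,z,z'$ with $R_{xy}=D\times D$, and let $a,b\in D$. Suppose that for each $t\in\{z,z'\}$ there are two solutions that agree at $t$, one with $x=a$ and the other with $y=b$. If path consistent networks over $\Sa$ with four variables are minimal, then some solution has both $x=a$ and $y=b$.
\end{lemma}

\begin{proof}
For each pair of variables, take the pairs of values that occur in the given solutions, and add $(a,b)$ on $(x,y)$ and $(b,a)$ on $(y,x)$. This is a path consistent refinement of $\N$. Hence the closure of $\N$ is path consistent and allows $(a,b)$ on $(x,y)$. \qed
\end{proof}

\subsection{Polymorphisms and the Helly Number}

A \emph{polymorphism} of $\Sa$ is an operation $p:D^n\to D$ such that, for each $R\in\Sa$, the conditions $a_iRb_i$ ($1\leq i\leq n$) imply $p(a_1,\ldots,a_n)\,R\,p(b_1,\ldots,b_n)$. Since $\Sa$ contains the singletons, we always have $p(a,\ldots,a)=a$. An operation of arity at least three is a \emph{near-unanimity} operation if it returns $a$ whenever at most one argument differs from $a$.

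\begin{definition}
A \emph{pin} is a condition $x=a$, where $x$ is a variable and $a\in D$. A set of pins is \emph{feasible} in a network if some solution satisfies all of them. The \emph{Helly number} of $\Sa$ is the least $k\geq2$ such that, in every network over $\Sa$, a set of pins is feasible whenever all its subsets of size at most $k$ are feasible. It is infinite if no such $k$ exists.
\end{definition}

The following classical fact is used only in the corollaries and examples.

\begin{proposition}[\cite{BakerPixley,JCC}]\label{prop:bp}
For $k\geq2$, the Helly number of $\Sa$ is at most $k$ if and only if $\Sa$ has a near-unanimity polymorphism of arity $k+1$. In this case, enforcing strong $(k+1)$-consistency on a network over $\Sa$ ensures global consistency.
\end{proposition}

\section{Gap-Free Subalgebras}

For a relation $G$, a \emph{$G$-walk} from $v_0$ to $v_n$ is a sequence $v_0,\ldots,v_n$ ($n\geq0$) with $v_iGv_{i+1}$ for all $i<n$. It is \emph{inside} $X$ if all its points belong to $X$.

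\begin{definition}
A \emph{gap} in $\Sa$ is a tuple $(P,R,a,a',e,w,f)$ with $P,R\in\Sa$ and $a,a',e,w,f\in D$ such that
\begin{equation}\label{eq:gap}
ePe,\quad ePw,\quad wPf,\quad fPf,\qquad aRe,\quad aRf,\quad a'Rw,
\end{equation}
and there is no $P$-walk from $e$ to $f$ inside $R(a)$. We call $\Sa$ \emph{gap-free} if it has no gap.
\end{definition}

The \emph{mirror image} $(P^{-1},R,a,a',f,w,e)$ of a gap is again a gap.

Gap-freeness is equivalent to a connectivity property, which is familiar from the theory of J\'onsson absorption \cite{BartoBulin}. Call a point \emph{$G$-recurrent in $X$} if it lies on a closed $G$-walk of positive length inside $X$. For $\Sa$-sets $X\subseteq Y$, we write $X\sqsubseteq Y$ if the following holds for every $G\in\Sa$ and all points $e,f$ that are $G$-recurrent in $X$: if there is a $G$-walk from $e$ to $f$ inside $Y$, then there is one inside $X$. The relation $\sqsubseteq$ is reflexive and transitive. A gap clearly gives $R(a)\not\sqsubseteq R(D)$, and the next lemma is the converse.

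\begin{lemma}\label{lem:gap}
Let $R\in\Sa$ and $a\in D$. If $R(a)\not\sqsubseteq R(D)$, then $\Sa$ has a gap $(P,R,a,a',e,w,f)$ with these $R$ and $a$.
\end{lemma}

\begin{proof}
Put $X=R(a)$ and $Y=R(D)$, and let $G$ witness $X\not\sqsubseteq Y$. Below, recurrent means $G$-recurrent in $X$. Consider the $G$-walks inside $Y$ from a recurrent point $e_0$ to a recurrent point $f_0$ that cannot be reached from $e_0$ inside $X$. Choose one with the least number $m\geq1$ of occurrences of points outside $X$, and write it as $\pi_1w\pi_2$ with $w\notin X$.

Let $\sigma_i$ be the sequence of sets obtained from $\pi_i$ by replacing each point of $X$ by $X$ and each other point by $Y$. Choose $n>d$ such that $|\sigma_2|+n+|\sigma_1|+1$ is a multiple of $d!$. Let $uPv$ mean that there is a $G$-walk from $u$ to $v$ whose interior points lie, in order, in the sets listed by
\[
\sigma_2,\ \underbrace{X,\ldots,X}_{n},\ \sigma_1.
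\]
Then $P\in\Sa$. Each of $e_0,f_0$ lies on a $G$-cycle inside $X$ of length at most $d$, and every point $v$ of these cycles satisfies $vPv$. Going backwards around the first cycle, we find a point $e$ on it with $ePw$. Going forwards around the second, we find a point $f$ on it with $wPf$. Choosing $a'$ with $a'Rw$ gives \eqref{eq:gap}.

Suppose there is a $P$-walk from $e$ to $f$ inside $X$, and expand it to a $G$-walk. Each block of $n$ consecutive points in $X$ repeats a point, which is therefore recurrent. Cut the walk at one such point in each block. Every piece has recurrent ends and at most $m-1$ occurrences of points outside $X$. By the choice of $m$, it can be replaced by a walk inside $X$. Hence $f_0$ can be reached from $e_0$ inside $X$, a contradiction. \qed
\end{proof}

We also need a version of $\sqsubseteq$ for several sets at once.

\begin{lemma}\label{lem:layers}
For $i\in\mathbb{Z}_n$, let $G_i\in\Sa$ and $X_i\sqsubseteq Y_i$. Consider the digraph with vertices $(i,v)$, where $v\in Y_i$, and arcs $(i,v)\to(i+1,v')$ for $vG_iv'$. Call $(i,v)$ \emph{inner} if $v\in X_i$. Suppose that two vertices lie on cycles of inner vertices and that there is a walk from the first to the second. Then there is such a walk using only inner vertices.
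\end{lemma}

\begin{proof}
We replace $Y_i$ by $X_i$ for one index $i$ at a time. Move both vertices along their cycles to layer $i$. The relation that describes one round trip from layer $i$ through the current layers belongs to $\Sa$. Apply $X_i\sqsubseteq Y_i$ to this relation. \qed
\end{proof}

\subsection{Minimality Implies Gap-Freeness}

A gap gives a path of constraints that becomes inconsistent once all its variables are confined to $R(a)$. We would like two pins to confine the whole path without the PCA noticing. The difficulty is that a value on the path may reveal the pin that confines it. The proof below therefore uses two networks. The first works when the values reveal nothing. When they do, the second uses the ends of the path as the pinned variables.

\begin{theorem}\label{thm:nogap}
Suppose that every path consistent network over the subalgebra $\Sa$ with at most $d^3$ variables is minimal. Then $\Sa$ is gap-free.
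\end{theorem}

\begin{proof}
Since $d^3\geq4$, Lemma~\ref{lem:four} applies.

\smallskip\noindent
\emph{Step 1. No gap satisfies both $a'Re$ and $a'Rf$.}
Suppose one does, and define two relations in $\Sa$ by
\begin{align*}
L&=\{(u,v):\ uRv_1,\ ePv_1,\ v_1Pv\ \text{ for some }v_1\},\\
M&=\{(v,u):\ vPv_2,\ v_2Pf,\ uRv_2\ \text{ for some }v_2\}.
\end{align*}
Consider the network with constraints
\[
xLz,\qquad zPz',\qquad z'My,\qquad xRz',\qquad yRz.
\]
The following table lists four solutions, together with the witnesses $v_1,v_2$.
\[
\begin{array}{cc|cccc}
x&y&\ v_1\ &\ z\ &\ z'\ &\ v_2\\ \hline
a\ &\ a'\ &e&e&e&w\\
a'\ &\ a\ &e&e&w&f\\
a\ &\ a'\ &e&w&f&f\\
a'\ &\ a\ &w&f&f&f
\end{array}
\]
The first two agree at $z$ and the last two agree at $z'$. By Lemma~\ref{lem:four}, some solution has $x=y=a$. In it, $e,v_1,z,z',v_2,f$ is a $P$-walk inside $R(a)$, a contradiction.

\smallskip
Now assume that $\Sa$ has a gap. Choose one for which the smallest $\Sa$-set $U$ containing $a$ and $a'$ has minimum size. Replacing $R$ by $\id_U\circ R$, we may assume that the domain of $R$ is contained in $U$. From now on $R$, $a$ and $U$ are fixed, and we consider only gaps with these $R$ and $a$. The choice of $U$ has two consequences.
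\begin{enumerate}[(a)]
\item For every such gap, $U$ is the smallest $\Sa$-set containing $a$ and $a'$.
\item If $U'$ is an $\Sa$-set with $a\in U'\subsetneq U$, then $R(a)\sqsubseteq R(U')$.
\end{enumerate}
For (b), apply Lemma~\ref{lem:gap} to $\id_{U'}\circ R$. The resulting gap would have its element $a'$ in $U'$.

\smallskip\noindent
\emph{Step 2. For every gap there is a ternary polymorphism $p$ with}
\begin{equation}\label{eq:p}
p(a,a',a')=a,\qquad p(a,a,a')=a'.
\end{equation}
Consider the network whose variables are the triples in $D^3$, where the constraint between $(u_1,u_2,u_3)$ and $(v_1,v_2,v_3)$ is the smallest relation in $\Sa$ containing the three pairs $(u_i,v_i)$. Its solutions are precisely the ternary polymorphisms. Its closure is minimal by hypothesis, so
\[
K=\{(p(a,a',a'),\,p(a,a,a')):\ p\text{ is a ternary polymorphism of }\Sa\}
\]
belongs to $\Sa$. The three projections show that $K$ contains $(a,a)$, $(a',a)$ and $(a',a')$. Polymorphisms preserve $U$, so $K(a)\subseteq U$.

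Suppose $K(a)\neq U$. By (b), there is no $P$-walk from $e$ to $f$ inside $R(K(a))$. Thus $(P,K\circ R,a,a',e,w,f)$ is a gap in $\Sa$, and $K\circ R$ relates $a'$ to both $e$ and $f$. This contradicts Step~1. Hence $a'\in K(a)$, which gives \eqref{eq:p}.

\smallskip\noindent
\emph{Step 3. Moving the ends of a gap.}
Given a gap and $p$ as in \eqref{eq:p}, put
\[
e^*=p(e,f,f),\qquad w^*=p(w,f,f),\qquad a^*=p(a',a,a).
\]
Applying $p$ to \eqref{eq:gap} gives $e^*Pe^*$, $e^*Pw^*$, $w^*Pf$, $aRe^*$ and $a^*Rw^*$. By the first equation in \eqref{eq:p}, the sequence $e,\ p(e,w,w),\ e^*$ is a $P$-walk inside $R(a)$. So $f$ cannot be reached from $e^*$ inside $R(a)$, and
\begin{equation}\label{eq:move}
(P,R,a,a^*,e^*,w^*,f)
\end{equation}
is a gap. We draw two conclusions.

First, suppose $a'Rf$. Then $a'Re^*$ by the second equation in \eqref{eq:p}, and $a'Rw^*$ because $p(a',a',a')=a'$. Thus \eqref{eq:move} remains a gap with $a'$ in place of $a^*$, and this gap contradicts Step~1. Applying this argument also to the mirror image, we see that every gap satisfies
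\begin{equation}\label{eq:proper}
R^{-1}(e)\neq U\qquad\text{and}\qquad R^{-1}(f)\neq U.
\end{equation}

Second, the point $v=p(e,f,w)$ satisfies $vPe^*$ and $a'Rv$. The $\Sa$-set $R^{-1}(P^{-1}(e^*))$ therefore contains $a'$ as well as $a$, so it equals $U$ by (a). Now perform the same construction on the mirror image of \eqref{eq:move}. This changes $a^*$, $w^*$ and $f$, but not $e^*$. After renaming, we have a gap with
\[
R^{-1}(P^{-1}(e))=U=R^{-1}(P(f)).
\]
For this gap there are points $w_1,w_2$ such that
\[
w_1Pe,\qquad fPw_2,\qquad a'Rw_1,\qquad a'Rw_2.
\]

\smallskip\noindent
\emph{Step 4. The second network.}
Take the gap just obtained, let $Q=R^{-1}\circ R$, and consider the constraints
\[
xPz,\qquad zPz',\qquad z'Py,\qquad xQz',\qquad zQy.
\]
Listed in the order $(x,z,z',y)$, the following are solutions:
\[
(e,e,e,e),\qquad(w_1,e,w,f),\qquad(e,w,f,w_2),\qquad(f,f,f,f).
\]
The first two agree at $z$ and the last two agree at $z'$. By Lemma~\ref{lem:four}, some solution has $x=e$ and $y=f$. This gives a $P$-walk $e,z,z',f$ with
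\[
z\in Y_1:=R(R^{-1}(f)),\qquad z'\in Y_2:=R(R^{-1}(e)).
\]
By \eqref{eq:proper} and (b), we have $R(a)\sqsubseteq Y_1$ and $R(a)\sqsubseteq Y_2$. Apply Lemma~\ref{lem:layers} with $n=3$, $Y_0=R(a)$, and $G_i=P$, $X_i=R(a)$ for all $i$. We obtain a $P$-walk from $e$ to $f$ inside $R(a)$, a contradiction. \qed
\end{proof}

\subsection{Gap-Freeness Implies a Helly Property}

The next theorem says that, over a gap-free subalgebra, suitable arc consistent restrictions of a path consistent network have solutions. It is proved in the Appendix.

\begin{theorem}\label{thm:ac}
Let $\N$ be a path consistent network over a gap-free subalgebra $\Sa$. Let $B_z\sqsubseteq D_z$ be nonempty $\Sa$-sets with $B_{z'}\subseteq R_{zz'}(B_z)$ for all variables $z,z'$. Then $\N$ has a solution with $z\in B_z$ for every $z$.
\end{theorem}

We use it to show that infeasibility is always witnessed by a tree. Let $\N$ be path consistent. A \emph{tree over $\N$} is a finite tree whose nodes are labelled by variables of $\N$, repetitions being allowed. A node labelled $z$ takes values in $D_z$. An edge from a node labelled $z$ to a node labelled $z'$ carries a constraint of the form $R_{zz_1}\circ R_{z_1z_2}\circ\cdots\circ R_{z_jz'}$ with $j\geq0$. This relation contains $R_{zz'}$ and has domain $D_z$ and range $D_{z'}$. A leaf labelled $x$ may carry a pin $x=a$.

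An \emph{obstruction} is such a tree in which every leaf carries a pin, all other nodes have degree at least three, and there is no solution, although there is one after removing any single pin. An obstruction with $m\geq2$ leaves has at most $m-2$ other nodes.

\begin{lemma}\label{lem:tree}
Let $\N$ be a path consistent network over a gap-free subalgebra $\Sa$, and let $\Pi$ be an infeasible set of pins $x=a$, each with $a\in D_x$. Then there is an obstruction over $\N$ all of whose pins belong to $\Pi$.
\end{lemma}

\begin{proof}
We first observe that adding a pin at a leaf of a rooted tree changes the set $Y$ of possible values of the root to a set $X\sqsubseteq Y$. Indeed, the relation $T$ between the values of that leaf and of the root in solutions of the tree is built by composition and intersection, so it lies in $\Sa$. We have $Y=T(D)$ and $X=T(a)$, and Lemma~\ref{lem:gap} applies.

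Suppose that every tree with pins from $\Pi$ has a solution. For each variable $z$, let $B_z$ be the set of values that are possible at the root in all such trees whose root is labelled $z$ and carries no pin. Trees can be glued at their roots and $D$ is finite, so $B_z$ is the set of root values of a single tree. Hence $B_z$ is a nonempty $\Sa$-set. Adding the pins of that tree one by one shows that $B_z\sqsubseteq D_z$.

Attaching the tree for $z$ below a root labelled $z'$ gives $B_{z'}\subseteq R_{zz'}(B_z)$. If $x=a$ is in $\Pi$, then a single edge carrying $R_{xx}$ gives $B_x\subseteq\{a\}$. By Theorem~\ref{thm:ac}, $\Pi$ is feasible, a contradiction.

So some tree with pins from $\Pi$ has no solution. Remove pins as long as this remains true. Then repeatedly delete leaves without pins, and eliminate nodes of degree two by composition. The result is an obstruction. \qed
\end{proof}

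\begin{theorem}\label{thm:helly}
A subalgebra on $D$ has a finite Helly number if and only if it is gap-free. In this case, its Helly number is at most $d^{3^d}$.
\end{theorem}

\begin{proof}
Given a gap and $m\geq1$, consider the network with $z_0=e$, $z_{m+1}=f$, $z_iPz_{i+1}$ for $0\leq i\leq m$, and $x_iRz_i$ for $1\leq i\leq m$. The $m$ pins $x_i=a$ are not feasible together. If the $j$th is omitted, we obtain a solution by taking $x_j=a'$, $z_j=w$, $z_i=e$ for $i<j$, and $z_i=f$ for $i>j$. So the Helly number is infinite.

Now let $\Sa$ be gap-free. To bound the Helly number, we may pass to the closure of a network and assume that each pin is feasible on its own. By Lemma~\ref{lem:tree}, it suffices to bound the number of leaves of an obstruction.

Every node has degree at most $d$. Indeed, for each branch at the node there is a value that is allowed by all the other branches but not by that one, and these values are distinct.

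Root the obstruction at a leaf. For a non-leaf node $t$, let $W_t$ be the set of values allowed at $t$ by the subtree below $t$, and let $V_t$ be the set allowed by the rest of the tree. These sets are disjoint, so there are at most $3^d$ possible pairs $(W_t,V_t)$. We claim that no pair is repeated along a path leading away from the root.

Suppose that $t_0,t_1,\ldots,t_n$ is a path of non-leaf nodes leading towards the root, where $n\geq1$, and that $t_0$ and $t_n$ have the same pair $(W,V)$. For $1\leq i\leq n$, let $X_i$ be the set of values allowed at $t_i$ by the branches below it other than the branch through $t_{i-1}$. Remove one pin from such a branch below $t_n$, and let $Y_n$ be the set that then replaces $X_n$. As observed in the proof of Lemma~\ref{lem:tree}, we have $X_n\sqsubseteq Y_n$. Put $Y_i=X_i$ for $1\leq i<n$, and form the digraph of Lemma~\ref{lem:layers} from the relations on the path, identifying layer $0$ with layer $n$.

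Since $W_{t_0}=W_{t_n}$, one round trip through inner vertices maps $W$ onto $W$. In particular, every point of $W$ can be reached from an inner cycle through $W$. Since $V_{t_0}=V_{t_n}$, from every point of $V\cap Y_n$ there is a round trip that continues through inner vertices and ends in $V\cap X_n$. Thus every such point can reach an inner cycle through $V$. The tree without the removed pin has a solution, which gives a round trip from $W$ to $V\cap Y_n$. Lemma~\ref{lem:layers} now yields an inner walk from $W$ to $V$, both taken in layer $0$. This is impossible, because inner round trips preserve $W$ and $W\cap V=\varnothing$.

The claim follows. Hence the obstruction has at most $1+(d-1)^{3^d}\leq d^{3^d}$ leaves. \qed
\end{proof}

\section{Exact Subalgebras}

In this section, we complete the characterisation and show by examples how exactness and the Helly number are related.

\subsection{The Characterisation}

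\begin{theorem}\label{thm:small}
Let $\Sa$ be a subalgebra on $D$ with finite Helly number $k$. If every path consistent network over $\Sa$ with at most $k$ variables is minimal, then $\Sa$ is exact.
\end{theorem}

\begin{proof}
Suppose that $\N$ is path consistent, $aR_{xy}b$, and the pins $x=a$, $y=b$ are not feasible together. By Theorem~\ref{thm:helly} and Lemma~\ref{lem:tree}, there is an obstruction each of whose $m$ leaves carries one of these two pins. Viewed as a network in its own right, the obstruction has $m$ pins that are infeasible although every proper subset is feasible. Hence $m\leq k$. Also $m\geq3$, since a tree with at most one edge is satisfied by the pinned values.

Merge all leaves carrying the first pin into one variable $\hat x$ labelled $x$, and the remaining leaves into one variable $\hat y$ labelled $y$. If one of the two groups is empty, add the corresponding variable without constraints. After intersecting parallel constraints, we have a network $\N'$ over $\Sa$ with at most $(m-2)+2\leq k$ variables, in which $\hat x=a$, $\hat y=b$ is infeasible.

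Assign to each pair of variables of $\N'$ the relation that $\N$ has between their labels. This is a path consistent refinement of $\N'$, and it allows $(a,b)$ on $(\hat x,\hat y)$. So the closure of $\N'$ is path consistent and not minimal, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Clearly (i) implies (iii). Assume (iii). Since $d^3\leq d^{3^d}$, Theorem~\ref{thm:nogap} shows that $\Sa$ is gap-free. By Theorem~\ref{thm:helly}, its Helly number is at most $d^{3^d}$, which gives (ii). Theorem~\ref{thm:small} shows that (ii) implies (i). Finally, (iii) concerns finitely many networks and can be checked by enumeration. \qed
\end{proof}

Together with Proposition~\ref{prop:bp}, we obtain the following.

\begin{corollary}\label{cor:nu}
Every exact subalgebra on a finite universe has a near-unanimity polymorphism. Hence there is an integer $k$ such that enforcing strong $(k+1)$-consistency on any network over it ensures global consistency.
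\end{corollary}

Path consistent networks with at most three variables are always minimal. The case $k\leq3$ of Theorem~\ref{thm:small} therefore recovers the sufficient condition of \cite{BKTV} for path consistency on a finite universe: a near-unanimity polymorphism of arity four implies exactness.

\subsection{Two Examples}

The Helly number alone does not determine exactness. We first show that exactness does not bound it independently of the universe.

\begin{proposition}\label{prop:large}
For every $k\geq2$, there is an exact subalgebra on $k+2$ elements whose Helly number is at least $k$.
\end{proposition}

\begin{proof}
Let $D$ be the disjoint union of $B=\{0,1\}$ and $C=\{c_1,\ldots,c_k\}$. Call a set \emph{admissible} if it is $D$, a subset of $B$, or a subset of $C$. Call a relation \emph{soft} if it is contained in one of $B\times B$, $B\times C$, $C\times B$ and is closed under replacing an entry $1$ by $0$. Let $\Sa$ consist of the soft relations and the relations $X\times Y$ and $\id_X$ with $X,Y$ admissible.

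The composition of two soft relations is a product if it passes through $B$, because $0$ can be used as the middle value, and it is soft if it passes through $C$. The intersection of a soft relation with a product is soft or a product. The remaining closure conditions are immediate, so $\Sa$ is a subalgebra.

Let $\N$ be a path consistent network over $\Sa$. Variables related by a subset of $\id_D$ have identical constraints and can be merged. After this, the relations between distinct variables are products or soft. If $D_z=B$, then the value $0$ of $z$ is compatible with every value of every other variable. Moreover, every constraint between distinct variables that is not a product involves a variable with domain $B$. Given $aR_{xy}b$, assign $0$ to each $z\notin\{x,y\}$ with $D_z=B$, and assign any value in $R_{xz}(a)\cap R_{yz}(b)$ to each other $z\notin\{x,y\}$. Together with $x=a$ and $y=b$, this is a solution. So $\Sa$ is exact.

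Finally, relate $x_i$ to a variable $z$ by $(B\times C)\setminus\{(1,c_i)\}$ for $1\leq i\leq k$. The $k$ pins $x_i=1$ are infeasible, but any $k-1$ of them are feasible. \qed
\end{proof}

On the other hand, exactness can already fail with Helly number four. The following is an instance of a construction in \cite{BKTV}.

\begin{example}
Let $D=\{0,1\}^2$. Let $h$ be the operation of arity five that returns $1$ in a coordinate exactly when at least four arguments have $1$ there. The relations preserved by $h$ form a subalgebra, whose Helly number is at most four by Proposition~\ref{prop:bp}. Using constraints that equate coordinates, we can force
\[
x=(\alpha,\beta),\qquad y=(\gamma,\delta),\qquad z=(\alpha,\gamma),\qquad z'=(\beta,\delta).
\]
Add the constraint that $z$ and $z'$ are not both $(1,1)$, which is also preserved by $h$. The four solutions in which exactly one of $\alpha,\beta,\gamma,\delta$ is $0$ are as required in Lemma~\ref{lem:four} for $a=b=(1,1)$. No solution has $x=y=(1,1)$, so the subalgebra is not exact.
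\end{example}

\section{Further Discussion}

\subsection{Relation with Distributive Subalgebras}

The Helly property of \cite{LongLi} asks that pairwise intersecting relations of a subalgebra have a common element. Read literally, it never holds in our setting: for $a\neq b$, the relations $\id_D$, $\{a\}\times D$ and $D\times\{b\}$ violate it. The Helly number applies the same idea to the sets of solutions determined by pins. Helly number two covers CRC constraints, which have a majority polymorphism \cite{JCC}, and it plays the role that distributivity plays in qualitative calculi. By Theorem~\ref{thm:main} and Proposition~\ref{prop:large}, exact subalgebras can have larger Helly numbers, but not an infinite one.

\subsection{Open Questions}

The bound $d^{3^d}$ proves decidability but gives no practical test. Every non-exact subalgebra that we know has a non-minimal path consistent network with four variables. We do not know whether four variables, or any number independent of $d$, always suffice.

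Our proofs use the finiteness of $D$ and the presence of the singleton relations. We leave open whether exactness is decidable without singletons. We also leave open whether an analogue of Theorem~\ref{thm:main} holds for qualitative calculi on infinite universes that have a distributive subalgebra.

\section{Conclusion}

We have characterised the subalgebras on a finite universe, containing all singleton relations, for which path consistency implies minimality. They are the subalgebras that have a finite Helly number $k$ and for which the implication holds on at most $k$ variables. The property is therefore decidable, and it forces a near-unanimity polymorphism, whose arity cannot be bounded independently of the universe. A natural next step is to reduce the number of variables that have to be tested.

\section*{Appendix}

We prove Theorem~\ref{thm:ac}. The argument follows the method of Prague instances \cite{BK}, with Lemma~\ref{lem:layers} in place of absorption.

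\begin{proof}[of Theorem~\ref{thm:ac}]
A \emph{route} is a sequence $p=(z_0,\ldots,z_n)$ of variables. Let $F_p$ be the set of pairs $(v_0,v_n)$ for which there are values $v_i\in D_{z_i}$ with $v_iR_{z_iz_{i+1}}v_{i+1}$ for all $i<n$. Define $E_p$ in the same way with $v_i\in B_{z_i}$. Both relations belong to $\Sa$, and by hypothesis $E_p$ has domain $B_{z_0}$ and range $B_{z_n}$. Path consistency gives $R_{z_0z_n}\subseteq F_p$.

\smallskip\noindent
\emph{Statement 1. Let $r$ and $s$ be routes from $z$ to $z$, where $r$ has positive length and every variable of $s$ occurs in $r$. If $cE_sc'$, then there is an $E_r$-walk from $c$ to $c'$.}

Go repeatedly around $r$, and replace each step $(u,v)$ of $s$ by the stretch of $r$ from the current occurrence of $u$ to the next occurrence of $v$. At the end, complete the current round, which adds a stretch from $z$ to $z$. Since $R_{uv}\subseteq F_p$ for every route $p$ from $u$ to $v$, we obtain an $F_r$-walk from $c$ to $c'$. If $c$ and $c'$ are $E_r$-recurrent in $B_z$, Lemma~\ref{lem:layers} turns it into an $E_r$-walk.

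It remains to show that every $c\in B_z$ is recurrent. As $E_r$ has domain and range $B_z$, there is an $E_r$-walk from a recurrent point $c_0$ through $c$ to a recurrent point $c_1$. Read backwards, it shows that $c_1E_{s'}c_0$ for a route $s'$ using only variables of $r$. By the case just proved, there is an $E_r$-walk from $c_1$ to $c_0$. Hence $c$ is recurrent.

\smallskip\noindent
\emph{Statement 2. Let $p,q$ be routes of positive length from $z$ to $z$, and let $A,A'\subseteq B_z$ satisfy $E_p(A)=A'$ and $E_q(A')=A$. Then $A=A'$.}

Let $r$ be $p$ followed by $q$. Then $E_r(A)=A$, and Statement~1 with $s=p$ gives $A'\subseteq A$. The reverse inclusion is symmetric.

\smallskip
We now use induction on $\sum_z|B_z|$. If every $B_z$ is a singleton, these values form a solution. Otherwise, consider the digraph whose vertices are the pairs $(z,A)$ such that $\varnothing\neq A\subsetneq B_z$ and $A=E_p(c)$ for some $c\in D$ and some route $p$ ending at $z$. Routes of length zero show that there is at least one vertex. Put an arc from $(z,A)$ to $(z',E_{(z,z')}(A))$ whenever the latter is a vertex, and choose a strongly connected component with no outgoing arcs.

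By Statement~2, each variable $z$ occurs in at most one vertex $(z,A)$ of this component. Put $B'_z=A$ if it occurs, and $B'_z=B_z$ otherwise. Since $\Sa$ is gap-free, Lemma~\ref{lem:gap} gives $E_p(c)\sqsubseteq E_p(D)=B_z$. Hence $B'_z\sqsubseteq D_z$ for all $z$.

If $z$ does not occur in the component, then $E_{(z,z')}(B'_z)=B_{z'}$. If it does, then $E_{(z,z')}(B'_z)$ is $B_{z'}$ or $B'_{z'}$, because no arc leaves the component. In all cases $B'_{z'}\subseteq R_{zz'}(B'_z)$. So the sets $B'_z$ satisfy the hypotheses of the theorem and have smaller total size, and the induction hypothesis gives the required solution. \qed
\end{proof}

\end{document}
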